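# A CONVERSE TO THE UNIFORM CONVERGENCE THEOREM FOR VALUE ITERATION POLICIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Discounted Markov decision processes on Borel spaces are considered. Under continuity and compactness hypotheses, Cruz-Suárez and Montes-de-Oca proved that a unique optimal policy is continuous and is the limit, uniformly on compact sets, of the value iteration policies. The exact converse is proved here for infinite state spaces and upper semicontinuous compact action sets: under one fixed transition law, every such convergent sequence is produced by some bounded cost. For continuous policies from $[0,1]$ to $[0,1]$, the law can have a positive $C^\infty$ density, and the cost can be $C^\infty$ and strictly convex in the action. No real analytic density has this property. The paper also gives a perturbation theorem for compact models, and characterizes the sequences of target levels that value iteration can produce in a scalar linear system with additive noise.

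## 1. Introduction

The subject of this paper is the sequence of policies generated by value iteration in a discounted Markov decision process (MDP) on Borel spaces (see [7]).

Let $V_n$ be the $n$-th value iteration function, starting from $V_0=0$, and let $f_n$ be a minimizer at step $n$. Let $V^*$ be the optimal value function, and suppose that the optimal policy $f^*$ is unique. Cruz-Suárez and Montes-de-Oca [4] gave conditions under which $f^*$ is continuous and $f_n\to f^*$ uniformly on compact sets. Since all the $f_n$ come from iterating one operator, further properties might be expected, such as a rate, a bound on oscillations, or some smoothness inherited from the data.

The main result is that no further property follows from those conditions. Suppose that the state space is infinite and the action sets are compact and upper semicontinuous. Then there is a single transition law such that, for every discount factor, *every* sequence of policies converging uniformly on compact sets to a continuous policy is the value iteration sequence of some cost that meets the conditions of [4] (Theorem (3.8)). If the policies are continuous, they are the only minimizers, so the choice among ties plays no part.

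Such behavior is found near ordinary models. Take a continuous compact model with infinitely many states, a transition law continuous in total variation, and a unique optimal policy $f^*$. After an arbitrarily small perturbation, value iteration eventually follows any prescribed sequence of continuous policies converging uniformly to $f^*$ (Theorem (3.9)).

In [4], the step at which $f_n$ comes within $\varepsilon$ of $f^*$ on a compact set is interpreted as an extended forecast horizon. It follows from Theorem (4.3) that this horizon can grow arbitrarily fast as $\varepsilon\to0$. This happens on $[0,1]$, with a fixed $C^\infty$ transition density between $1/2$ and $3/2$ and a $C^\infty$ cost strictly convex in the action. It also happens for the linear dynamics used as an example in [4], if general continuous costs are allowed (Theorem (4.7)).

The proofs use the fact that value iteration is linear in the cost once the minimizers are prescribed. The transition law is built so that a signal stored in the cost reaches the choice of action only after a specified number of steps. Countably many such signals are then superposed.

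Some related work should be mentioned. For strictly concave maximization, the convergence of the policies appears in Stokey and Lucas [13, Theorem 3.8]. Strong concavity gives a geometric rate [9], and ergodicity accelerates the convergence of the values modulo constants [3]. For finite MDPs, value iteration may need arbitrarily many steps in a model of fixed size [5], and computing its $n$-th policy is hard when $n$ is written in binary [1]. These results do not determine which sequences of policies occur.

The closest inverse theorems concern the infinite horizon problem. Boldrin and Montrucchio [2] realized smooth maps as optimal policies of concave programs with a small discount factor, and Mitra and Sorger [10] did so for Lipschitz maps. Lehrer, Solan and Solan [8] characterized the values of finite MDPs as functions of the discount factor. No earlier characterization of the whole sequence $\{f_n\}$ is known to the author; an analogous question about GMRES was answered in [6]. Two devices used below are standard for a single policy: the costs that make it optimal form a convex cone [12], and adding $v(x)-\alpha\int v\,dQ(\cdot\mid x,a)$ to the cost, where $\alpha$ is the discount factor and $Q$ the transition law, preserves optimality [11].

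Section 2 fixes the notation. Section 3 contains the converse and the perturbation theorem. Section 4 gives examples and two obstructions, and Section 5 treats sequences that converge only pointwise.

## 2. Preliminaries

Let $(X,A,\{A(x)\},Q,c)$ be a Markov decision model as in [7], with Borel spaces $X$ and $A$ and discount factor $\alpha\in(0,1)$. Put $\mathbb K=\{(x,a):a\in A(x)\}$. Let $\mathbb F$ be the set of stationary policies, that is, of measurable maps $f$ with $f(x)\in A(x)$. Write
$$Qv(x,a)=\int v(y)\,Q(dy\mid x,a).$$
Functions on $X$ are also regarded as functions on $\mathbb K$.

For functions, $\|\cdot\|$ is the supremum norm. For signed measures it is the total variation norm, and for kernels it is the supremum of that norm over $\mathbb K$. A transition law $Q$ is *strongly continuous* if $Qv$ is continuous for every bounded measurable $v$. It is *norm continuous* if $(x,a)\mapsto Q(\cdot\mid x,a)$ is continuous in total variation; this implies strong continuity.

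Let $\overline{\mathbb N}=\{1,2,\dots,\infty\}$ be the one-point compactification of the positive integers, with $\infty\pm1=\infty$. Set $V_0=0$ and
$$G_n=c+\alpha QV_{n-1},\qquad V_n(x)=\min_{a\in A(x)}G_n(x,a).\tag{2.1}$$

The following are the hypotheses of [4], apart from uniqueness.

**Assumption (2.2).**

a. The cost $c$ is nonnegative and lower semicontinuous, and each $c(x,\cdot)$ has compact sublevel sets. The law $Q$ is strongly continuous. Some policy has finite discounted cost from every state.

b. The multifunction $x\mapsto A(x)$ is upper semicontinuous (u.s.c.) and closed-valued. The functions $c$, $V_n$, $QV_n$, $V^*$ and $QV^*$ are finite and continuous.

c. Either every $A(x)$ is compact, or $c$ is strictly unbounded. The latter means that there are compact sets $X_k\uparrow X$ and $A_k\uparrow A$ with $X_k\times A_k\subset\mathbb K$ such that the infimum of $c$ outside $X_k\times A_k$ tends to infinity.

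A model satisfying Assumption (2.2) will be called *regular*.

Under Assumption (2.2a) the minima in (2.1) are attained, $V_n\uparrow V^*$, and (2.1) holds for $n=\infty$ with $V_\infty=V^*$ (see [7, Section 4.2]). For $n\in\overline{\mathbb N}$, define the *gap function* and the set of minimizers by
$$R_n=G_n-V_n,\qquad M_n(x)=\{a\in A(x):R_n(x,a)=0\}.$$
A policy $f\in\mathbb F$ is optimal if and only if $f(x)\in M_\infty(x)$ for all $x$.

**Theorem (2.3)** ([4, Lemma (3.18) and Theorem (3.41)]). *In a regular model, suppose that $M_\infty(x)=\{f^*(x)\}$ for all $x$. Let $f_n\in\mathbb F$ satisfy $f_n(x)\in M_n(x)$ for all $x$. Then $f^*$ is continuous, and $f_n\to f^*$ uniformly on compact sets.*

The constructions will be checked with the next lemma.

**Lemma (2.4).** *Let $x\mapsto A(x)$ be u.s.c. and compact-valued, and let $Q$ be strongly continuous. Let $c$ on $\mathbb K$ and $v_n$ on $X$, $n\in\overline{\mathbb N}$, be bounded and continuous, with $v_n\to v_\infty$ uniformly. Put $v_0=0$ and*
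$$\rho_n=c+\alpha Qv_{n-1}-v_n.$$
*Suppose that $\min_{a\in A(x)}\rho_n(x,a)=0$ for all $x$ and all $n\in\overline{\mathbb N}$. If $C$ is a constant with $c+C\ge0$, then the model with cost $c+C$ is regular, and for all $n\in\overline{\mathbb N}$,*
$$R_n=\rho_n,\qquad V_n=v_n+C\,\frac{1-\alpha^n}{1-\alpha}.$$

*Proof.* Assumptions (2.2a) and (2.2c) are immediate. The formulas follow by induction for finite $n$, and by passing to the limit for $n=\infty$. Thus each $V_n$ is bounded and continuous, and strong continuity gives the rest of Assumption (2.2b). ∎

## 3. Realization of Convergent Sequences

The following assumption is in force throughout this section.

**Assumption (3.1).** The space $X$ is infinite, and $x\mapsto A(x)$ is u.s.c. and compact-valued.

**Definition (3.2).**

a. A *pattern* is a closed set $Z\subset\overline{\mathbb N}\times\mathbb K$ all of whose sections $Z_n(x)=\{a:(n,x,a)\in Z\}$ are nonempty.

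b. A norm continuous law $Q$ is *universal* if, for every $\alpha\in(0,1)$ and every pattern $Z$, some bounded cost gives a regular model with $M_n(x)=Z_n(x)$ for all $n\in\overline{\mathbb N}$ and $x\in X$.

c. A *delay chain* for a function $h$ on $\mathbb K$ is a sequence $u_1,u_2,\dots$ of bounded continuous functions on $X$ such that $Qu_1=h$ and $Qu_{k+1}=u_k$ for all $k$.

**Remark (3.3).** In a regular model, Dini's theorem applied to $G_n$ and $V_n$ shows that $(n,x,a)\mapsto R_n(x,a)$ is continuous. Hence the minimizers always form a pattern. A universal law therefore reproduces the minimizers of every regular model on the same spaces.

**Lemma (3.4).** *Let $Q$ be strongly continuous, and let $\alpha\in(0,1)$. For $j\ge1$, let $g_j,h_j$ be bounded continuous functions on $\mathbb K$ such that $h_j$ has a delay chain. Let $b_j:\overline{\mathbb N}\to\mathbb R$ be constant on $\{n\ge N_j\}$ for some finite $N_j$. Put*
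$$\rho^j_n=g_j+b_j(n)h_j.$$
*Suppose that these functions are nonnegative and that, for each $(n,x)$, the functions $\rho^j_n(x,\cdot)$, $j\ge1$, have a common zero.*

*Then there are numbers $\varepsilon_j>0$ and a bounded cost giving a regular model with*
$$R_n=\sum_j\varepsilon_j\rho^j_n,\qquad n\in\overline{\mathbb N}.$$
*Given positive numbers $\eta_n$, it can also be arranged that $V^*-V_n$ is within $\eta_n$ of a constant for every finite $n$.*

*If $\mathbb K=[0,1]^2$ and the $g_j$, the $h_j$ and the chains are $C^\infty$, then $c$ and all the $V_n$ can be taken $C^\infty$, and the series converges with all its derivatives.*

*Proof.* It may be assumed that $\eta_n\to0$. Fix $j$, let $\{u_k\}$ be a chain for $h_j$, and put $\sigma_m=b_j(m+1)-b_j(m)$. For finite $n\ge1$, define
$$d_n=\sum_{m\ge n}\sigma_m\,\alpha^{-(m-n+1)}u_{m-n+1}.$$
The sum is finite, $d_n=0$ for $n\ge N_j$, and
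$$\alpha Qd_n=\sigma_nh_j+d_{n+1}.$$
Set $c^j=\rho^j_1+d_1$ and $v^j_n=\sum_{m\le n}d_m$. Then
$$c^j+\alpha Qv^j_{n-1}-v^j_n=\rho^j_1+\sum_{m<n}\sigma_mh_j=\rho^j_n,\qquad n\in\overline{\mathbb N}.\tag{3.5}$$

For fixed $j$ there are only finitely many distinct functions among $c^j$, $v^j_n$ and $\rho^j_n$. Choose $\varepsilon_j>0$ so that each of them, multiplied by $\varepsilon_j$, has norm at most
$$2^{-j-1}\min\{1,\eta_1,\dots,\eta_{N_j}\}.$$
In the smooth case, use the $C^j$ norm here.

Put $c=\sum_j\varepsilon_jc^j$ and $v_n=\sum_j\varepsilon_jv^j_n$. Only indices with $N_j>n$ contribute to $v_\infty-v_n$, so $\|v_\infty-v_n\|\le\eta_n$. Now multiply (3.5) by $\varepsilon_j$, sum over $j$, and apply Lemma (2.4). ∎

As an infinite metric space, $X$ contains pairwise disjoint nonempty open sets $U_1,U_2,\dots$. Fix points $z_i\in U_i$ and continuous functions $\varphi_i:X\to[0,1]$ that vanish outside $U_i$ and satisfy $\varphi_i(z_i)=1$. Put
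$$\mu=\sum_i2^{-i}\delta_{z_i}.$$

A law $P$ has *finite rank* if $P(\cdot\mid x,a)=\sum_{l=1}^m\theta_l(x,a)\mu_l$, where the $\mu_l$ are probability measures and the $\theta_l$ are continuous, nonnegative and sum to one.

**Lemma (3.6).** *Let $P$ have finite rank, with $P(\cdot\mid x,a)\ge\eta\mu$ on $\mathbb K$ for some $\eta>0$. Let $L$ be a finite-dimensional space of bounded measurable functions on $X$. Then there is a universal law $Q$ such that $\|Q-P\|\le\eta$ and $Qv=Pv$ for all $v\in L$.*

*Proof.* Enlarge $L$ so that it contains the constants. Partition the positive integers into blocks $B_{jk}$, $j,k\ge1$, each with $m+\dim L+1$ elements. For $B=B_{jk}$, consider the following subspaces of $\mathbb R^B$:
$$\Big\{s:\sum_{i\in B}s_i\mu_l(\varphi_i)=0\ \text{ for all }l\Big\},\qquad
\Big\{t:\sum_{i\in B}t_iv(z_i)=0\ \text{ for all }v\in L\Big\}.$$
Their dimensions add up to more than $|B|$, so they are not orthogonal. Choose $s$ in the first and $t$ in the second with $\lambda_{jk}:=s\cdot t\ne0$, scaled so that $|s_i|\le1$ and $|t_i|\le\eta2^{-i}$. Put
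$$e_{jk}=\sum_{i\in B}s_i\varphi_i,\qquad \nu_{jk}=\sum_{i\in B}t_i\delta_{z_i}.$$
Then $\|e_{jk}\|\le1$, $Pe_{jk}=0$ and $\nu_{jk}(e_{jk})=\lambda_{jk}$. Moreover, $\nu_{jk}$ annihilates $L$ and every $e_{j'k'}$ with $(j',k')\ne(j,k)$.

Let $\{O_j\}$ be a countable base of $\mathbb K$. Let $e_{j0}:\mathbb K\to[0,1]$ be continuous and positive exactly on $O_j$. Define
$$Q(\cdot\mid x,a)=P(\cdot\mid x,a)+\sum_{j,k\ge1}e_{j,k-1}(x,a)\,\nu_{jk}.\tag{3.7}$$
The series converges uniformly in total variation. Its sum annihilates $L$, hence has mass zero, and it is bounded in absolute value by $\eta\mu$. Thus $Q$ is a norm continuous transition law, $\|Q-P\|\le\eta$, and $Q=P$ on $L$.

By (3.7), $Qe_{jk}=\lambda_{jk}e_{j,k-1}$. Therefore the functions $e_{jk}/(\lambda_{j1}\cdots\lambda_{jk})$, $k\ge1$, form a delay chain for $e_{j0}$.

Let $Z$ be a pattern. Its complement is a countable union of sets $I\times O_j$, where $I$ is empty, a singleton $\{N\}$, or a tail $\{n\in\overline{\mathbb N}:n\ge N\}$, with $N$ finite. Apply Lemma (3.4) to the corresponding functions $\mathbf 1_I(n)e_{j0}$, all of which vanish on $Z$. The resulting gap functions are positive exactly outside $Z$. ∎

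The converse of Theorem (2.3) can now be stated.

**Theorem (3.8).** *Under Assumption (3.1), a universal law $Q$ exists. For any such law, any $\alpha\in(0,1)$ and any policies $f_n\in\mathbb F$, $n\in\overline{\mathbb N}$, the following are equivalent.*

a. *Some cost gives a regular model in which $f_\infty$ is the unique optimal policy and $f_n(x)\in M_n(x)$ for all $n$ and $x$.*

b. *The policy $f_\infty$ is continuous, and $f_n\to f_\infty$ uniformly on compact sets.*

*In that case the cost can be chosen bounded, with $M_n(x)=\{f_n(x)\}$ whenever $f_n$ is continuous at $x$.*

*Proof.* Existence follows from Lemma (3.6) with $P=\mu$. Theorem (2.3) shows that (a) implies (b).

Assume (b). Let $Z$ be the closure in $\overline{\mathbb N}\times\mathbb K$ of
$$\{(n,x,f_n(x)):n\in\overline{\mathbb N},\ x\in X\}.$$
This set is a pattern. Suppose that $(n_i,x_i,f_{n_i}(x_i))\to(\infty,x,a)$. Uniform convergence on the compact set $\{x_i\}\cup\{x\}$ and continuity of $f_\infty$ give $a=f_\infty(x)$. Hence $Z_\infty(x)=\{f_\infty(x)\}$.

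Each finite $n$ is isolated in $\overline{\mathbb N}$, so $Z_n(x)=\{f_n(x)\}$ at every continuity point of $f_n$. Universality now provides the cost. ∎

The next theorem shows that the eventual behavior of the minimizers can be prescribed near a given model.

**Theorem (3.9).** *Let $X$ be infinite and compact, and let $x\mapsto A(x)$ be continuous and compact-valued. Let $c_0\ge0$ be continuous and let $Q_0$ be norm continuous. Suppose that the model $(Q_0,c_0)$ with discount factor $\alpha$ has a unique optimal policy $f$.*

*For each $\varepsilon>0$ there is a law $Q$, with $\|Q-Q_0\|\le\varepsilon$, that has the following property. Whenever continuous policies $f_n$ converge uniformly to $f$, there are a cost $c$ with $\|c-c_0\|\le\varepsilon$ and an integer $N'$ such that the model $(Q,c)$ is regular, has $f$ as its unique optimal policy, and satisfies*
$$M_n(x)=\{f_n(x)\}\qquad\text{for all }x\in X\text{ and all finite }n\ge N'.$$

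*Proof.* Let $U$ be the optimal value function of the given model, and put $r=c_0+\alpha Q_0U-U$. The set $\mathbb K$ is compact. By Berge's maximum theorem and the contraction property, $U$, $r$ and $f$ are continuous. The function $r\ge0$ vanishes exactly on the graph of $f$. Fix $\eta\in(0,1)$ with $5\eta\le\varepsilon$ and $\kappa:=\eta(1+4\|U\|)\le\varepsilon/4$.

First, the law is made independent of the action near the graph of $f$. A partition of unity gives a finite rank law $P_1$ with $\|P_1-Q_0\|\le\eta$. By compactness, there is $\tau\in(0,\eta)$ such that
$$\|P_1(\cdot\mid x,a)-P_1(\cdot\mid x,f(x))\|\le\eta\quad\text{whenever }r(x,a)\le3\tau.$$
Take a continuous $\beta:\mathbb K\to[0,1]$ equal to $1$ on $\{r\le2\tau\}$ and to $0$ on $\{r\ge3\tau\}$. Put
$$P(\cdot\mid x,a)=(1-\eta)\big[\beta P_1(\cdot\mid x,f(x))+(1-\beta)P_1(\cdot\mid x,a)\big]+\eta\mu,$$
where $\beta=\beta(x,a)$. This law has finite rank; denote its coefficients by $\theta_l$. It satisfies $\|P-Q_0\|\le4\eta$ and
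$$P(\cdot\mid x,a)=P(\cdot\mid x,f(x))\quad\text{whenever }r(x,a)\le2\tau.\tag{3.10}$$

Second, put $W=U+\kappa/(1-\alpha)$ and
$$c_1=W-\alpha PW+(r-\tau)^+.$$
Then $\|c_1-c_0-\kappa\|\le4\eta\|U\|+\tau\le\kappa$. Consequently $c_1\ge0$ and $\|c_1-c_0\|\le\varepsilon/2$.

The function $W$ solves the optimality equation of $(P,c_1)$. Hence the value iteration functions $W_n$ of this model, which are continuous, converge uniformly to $W_\infty=W$. The function minimized at step $n$ is
$$W+(r-\tau)^++\alpha P(W_{n-1}-W).$$
Choose $N$ so that $2\|W_{n-1}-W\|<\tau$ for $n\ge N$. For $N\le n\le\infty$, an action with $r(x,a)>2\tau$ is then worse than $f(x)$. By (3.10), the minimizers are exactly the actions with $r(x,a)\le\tau$, and
$$W_n(x)=W(x)+\alpha P(W_{n-1}-W)(x,f(x)).$$
It follows that every $W_n$ lies in the finite-dimensional space $L$ spanned by $W,W_1,\dots,W_{N-1}$ and the functions $\theta_l(\cdot,f(\cdot))$.

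Let $Q$ be the universal law given by Lemma (3.6) for $P$ and $L$. Then $\|Q-Q_0\|\le\varepsilon$. Since $Q=P$ on $L$, the models $(Q,c_1)$ and $(P,c_1)$ have the same value iteration functions and the same gap functions $R^1_n$.

Finally, let $\{f_n\}$ be given, and put $f_\infty=f$. Choose $N'\ge N$ such that $r(x,f_n(x))\le\tau$ for all $x$ and all $n\ge N'$. Define a pattern by
$$Z_n(x)=\{a:R^1_n(x,a)=0\}\quad(n<N'),\qquad Z_n(x)=\{f_n(x)\}\quad(N'\le n\le\infty).$$
The functions $R^1_n$ vanish on $Z$. Let $c_2$ be a bounded cost realizing $Z$ under $Q$, with gap functions $R^2_n$. By Lemma (2.4), for $t>0$ the cost $c_1+tc_2$ gives a regular model with gap functions $R^1_n+tR^2_n$. Their zero set is $Z$. It remains to take $t$ with $t\|c_2\|\le\varepsilon/2$. ∎

## 4. Examples

The first example shows that smoothness, strict convexity in the action and a positive transition density, even together, impose no further restriction on a sequence of continuous policies.

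**Example (4.1).** Let $X=A=A(x)=[0,1]$. For each open interval $I$ with rational endpoints that meets $X$, fix a nonnegative $C^\infty$ function $\phi_I$ that is positive exactly on $I$. Enumerate the functions $\phi_I(x)(a-t)$, with $t\in(0,1)$ rational, as $h_1,h_2,\dots$. Put
$$p_{2j-1}=h_j,\qquad p_{2m}(x,a)=\cos(m\pi x),\qquad \lambda_m=\frac{2^{-m-1}}{1+\|p_m\|_{C^m}}.$$
Let $Q$ have the density
$$q(y\mid x,a)=1+\sum_{m\ge1}\lambda_m\,p_m(x,a)\cos(m\pi y).\tag{4.2}$$
This density is $C^\infty$ on $[0,1]^3$, is affine in $a$, and lies between $1/2$ and $3/2$.

**Theorem (4.3).** *In Example (4.1), let $\alpha\in(0,1)$. Let $f_n:[0,1]\to[0,1]$ be continuous functions converging uniformly to $f_\infty$. Then there is a $C^\infty$ cost, strictly convex in $a$, giving a regular model such that, for all $n\in\overline{\mathbb N}$ and $x\in X$,*
$$V_n\in C^\infty,\qquad G_n(x,\cdot)\text{ is strictly convex},\qquad M_n(x)=\{f_n(x)\}.$$
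*Given positive numbers $\eta_n$, the cost can be chosen so that $V^*-V_n$ is within $\eta_n$ of a constant for every finite $n$.*

*Proof.* Write $e_m(y)=\cos(m\pi y)$. Orthogonality gives $Qe_m=\lambda_mp_m/2$. Thus $Qe_{2j-1}$ is a positive multiple of $h_j$, and $Qe_{2m}$ is a positive multiple of $e_m$. Suitable multiples of $e_{2^{k-1}(2j-1)}$, $k\ge1$, therefore form a smooth delay chain for $h_j$.

Let $\Gamma$ be the union of the graphs of the $f_n$, $n\in\overline{\mathbb N}$. It is compact, being a continuous image of $\overline{\mathbb N}\times X$, and each of its sections $\Gamma(x)$ is countable.

Consider the countable family of triples $(I,t,s)$, with $I,t$ as above and $s>0$ rational, for which $(I\cap X)\times[t-s,t+s]$ is disjoint from $\Gamma$. Fix one of them. By continuity, each $f_n$ is either greater than $t+s$ throughout $I\cap X$ or less than $t-s$ throughout $I\cap X$. Put $b(n)=1$ in the first case and $b(n)=0$ in the second. Convergence gives $b(n)=b(\infty)$ for all large $n$.

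Let $\psi$ be the convolution of $a\mapsto(a-t)^+$ with an even $C^\infty$ probability density that is positive exactly on $(-s,s)$. Then $\psi$ is convex and $\psi''(t)>0$. Also $\psi(a)\ge(a-t)^+$, with equality when $|a-t|\ge s$. Hence
$$\rho_n(x,a)=\phi_I(x)\big[\psi(a)-b(n)(a-t)\big]$$
is nonnegative, is convex in $a$, and vanishes at $a=f_n(x)$.

Apply the smooth version of Lemma (3.4) to all these triples. In the resulting model, $R_n(x,\cdot)$ is convex and vanishes at $f_n(x)$.

Since $\Gamma$ is closed, every rational $t\in(0,1)\setminus\Gamma(x)$ occurs in a triple with $x\in I$. Thus $\partial_a^2R_n(x,t)>0$ for every such $t$. These points are dense in $[0,1]$, because $\Gamma(x)$ is closed and countable. Therefore $R_n(x,\cdot)$ is strictly convex, and $f_n(x)$ is its only zero. The identities $G_n=R_n+V_n$ and $c=G_1$ give the remaining assertions. ∎

**Remark (4.4).** One may take $f_n\equiv t_n$, with $t_n\downarrow0$ as slowly as desired, while the values converge modulo constants as fast as desired. The limit $f_\infty$ may instead be nowhere differentiable. Any finite list of continuous policies may be followed by any continuous limit, so observing finitely many policies gives no information about $f^*$ in this class.

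Strict convexity cannot be replaced by uniform strong convexity. For a bounded cost,
$$R_\infty(x,f_n(x))\le2\|G_\infty-G_n\|=O(\alpha^n),$$
and strong convexity of $G_\infty(x,\cdot)$ would force the familiar rate $O(\alpha^{n/2})$ (compare [9]).

**Example (4.5).** Consider the inventory system of [4, Example (4.2)]:
$$x_{t+1}=(x_t+a_t-\xi_t)^+,\qquad X=[0,M],\qquad A(x)=[0,M-x].$$
The demand has a density, so the law is norm continuous by continuity of translation in $L^1$. Take any continuous nonnegative cost with a unique optimal policy $f^*$, and any continuous policy $g\ne f^*$. Theorem (3.9) applies to
$$f_n=(1-t_n)f^*+t_ng$$
for every null sequence $\{t_n\}$ in $[0,1]$. Arbitrarily slow convergence therefore occurs arbitrarily close to this model. The perturbed law need not be of inventory form.

In the next example the dynamics are those of [4, Example (4.9)], and only the cost is chosen.

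**Example (4.6).** Let $X=A=A(x)=\mathbb R$ and
$$x_{t+1}=\gamma x_t+\delta a_t+\xi_t,\qquad\delta\ne0.$$
The disturbances are i.i.d., with a density, mean zero and finite variance. The law is again norm continuous. It is convenient to use the *target level* $y=\gamma x+\delta a$ as the action. Then $Qv=Sv(y)$, where $Sv(y)=E\,v(y+\xi_0)$.

**Theorem (4.7).** *In Example (4.6), let $\alpha\in(0,1)$ and let $s_n$, $n\in\overline{\mathbb N}$, be real numbers. Put $T=\min\{n\in\overline{\mathbb N}:s_n=s_\infty\}$. The following are equivalent.*

a. *Some cost gives a regular model in which, for every $n\in\overline{\mathbb N}$ and every state, the only minimizer at step $n$ is $y=s_n$.*

b. *The sequence $s_n$ converges to $s_\infty$, the terms with $n<T$ are distinct, and $s_n=s_\infty$ for $n\ge T$.*

*Proof.* Assume (a). Convergence follows from Theorem (2.3). If $s_n=s_m$ with $n<m\le\infty$, then
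$$V_n-V_m=\alpha\big[SV_{n-1}(s_n)-SV_{m-1}(s_n)\big]$$
is constant. Hence $G_{n+1}-G_{m+1}$ is constant, and $s_{n+1}=s_{m+1}$. For $m=\infty$, this gives the last condition in (b). For finite $m$, the sequence is periodic from $n$ on. Being convergent, it then has $s_n=s_\infty$, so $n\ge T$. This proves (b).

Assume (b). If $T=1$, take $c=(x-s_\infty)^2+(y-s_\infty)^2$. Every $V_n$ is then $(x-s_\infty)^2$ plus a constant, and (a) holds.

Let $T>1$, and let $Y=\{s_n:n\in\overline{\mathbb N}\}$, a compact set. Choose $\omega>0$ so small that $\omega\operatorname{diam}Y\le1$ and $\chi:=Ee^{i\omega\xi_0}\ne0$. Put
$$e_n(x)=\operatorname{Re}\frac{e^{i\omega(x-s_n)}}{\alpha\chi},\qquad B=\frac1{\alpha|\chi|}.$$
Then $\|e_n\|\le B$ and $\alpha Se_n(y)=\cos\omega(y-s_n)$.

Set $\varepsilon_1=1$, and define recursively, for $n<T$,
$$w_1(y)=\cos\omega(y-s_1)+\frac{\omega^2}{8}(y-s_1)^2,\qquad w_n(y)=\varepsilon_n\cos\omega(y-s_n)\quad(n\ge2),$$
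$$g_n=\varepsilon_n-\max_{Y\setminus\{s_n\}}w_n,\qquad \varepsilon_{n+1}=\min\Big\{2^{-n},\frac{g_n}{4B}\Big\}\quad(n+1<T).$$
For finite $n\ge T$, put $\varepsilon_n=0$ and $w_n=0$. Each $g_n$ is positive, because $Y\setminus\{s_n\}$ is compact and $\cos u+u^2/8<1$ for $0<|u|\le1$.

For $n<T$, let
$$\ell_n(x,y)=w_n(y)-\varepsilon_n+\frac{g_n}{2}-\varepsilon_{n+1}e_{n+1}(x).$$
For every $x$,
$$\ell_n(x,s_n)\ge\frac{g_n}4,\qquad \ell_n(x,y)\le-\frac{g_n}4\quad\text{for }y\in Y\setminus\{s_n\}.\tag{4.8}$$
Define
$$r(x,y)=\sup_{n<T}\ell_n(x,y)^++\operatorname{dist}(y,Y).$$
This function is continuous, since $\|\ell_n\|\le4\varepsilon_n$ for $n\ge2$ and $\varepsilon_n\to0$. By (4.8), $r$ vanishes exactly when $y=s_\infty$. Also by (4.8), $r\ge\ell_n$, with equality exactly when $y=s_n$. Thus, for $n<T$,
$$\min_y\,[r(x,y)-w_n(y)]=-\varepsilon_n+\frac{g_n}2-\varepsilon_{n+1}e_{n+1}(x),\tag{4.9}$$
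and $s_n$ is the only minimizer. For $n\ge T$ the minimum is zero, and $s_\infty$ is the only minimizer.

Now put
$$U(x)=e_1(x)+\frac{\omega^2}{8\alpha}(x-s_1)^2+C,\qquad c(x,y)=U(x)-\alpha SU(y)+r(x,y).$$
The function $\alpha SU-w_1$ is constant, and $r\ge\ell_1+\operatorname{dist}(y,Y)$. Hence $c-U(x)-\operatorname{dist}(y,Y)$ is bounded below. It follows that $c$ tends to infinity with $|x|+|y|$, and that $c\ge0$ for large $C$. The policy $y=s_\infty$ has finite cost, because the variance is finite. So Assumptions (2.2a) and (2.2c) hold.

Induction using (4.9) gives, for finite $n$,
$$G_n=U(x)+r(x,y)-w_n(y)+\text{constant},\qquad V_n=U-\varepsilon_{n+1}e_{n+1}-C_n,$$
where the constants satisfy $|C_n-\alpha C_{n-1}|\le\varepsilon_n$ for $n\ge2$. Therefore $C_n\to0$, $V^*=U$ and $G_\infty=U+r$. These formulas give Assumption (2.2b) and the required minimizers. ∎

The last result of this section shows that "infinite" cannot be omitted from Theorem (3.8), and that the density (4.2) cannot be replaced by an analytic one.

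**Proposition (4.10).**

a. *Let $X$ be finite, with at least two actions at each state. Then some finite list of policies is not the list of unique minimizers at the first steps of any regular model.*

b. *Let $X=A=A(x)=[0,1]$, and let $Q$ have a density that is real analytic on a neighborhood of $[0,1]^3$. Put*
$$f_1(x)=e^{-1/x},\qquad f_2(x)=e^{-1/x}\big(1+\tfrac12\sin(1/x)\big),$$
*with $f_1(0)=f_2(0)=0$. No regular model with law $Q$ has $M_1(x)=\{f_1(x)\}$ and $M_2(x)=\{f_2(x)\}$ for all $x$.*

*Proof.* a. Choose distinct $a_x,a'_x\in A(x)$, and list the $2^{|X|}$ policies that use only these actions. The $|X|$ signed measures
$$\nu_x=Q(\cdot\mid x,a'_x)-Q(\cdot\mid x,a_x)$$
have mass zero, so they lie in a space of dimension $|X|-1$. Hence $\sum_x\lambda_x\nu_x=0$ for some $\lambda\ne0$. Consequently
$$\sum_x\lambda_x\big[G_n(x,a'_x)-G_n(x,a_x)\big]$$
does not depend on $n$. It would be positive at a step whose unique minimizer uses $a_x$ exactly where $\lambda_x>0$. It would be negative at the step with the opposite choices, which is a contradiction.

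b. The function $D=G_2-G_1=\alpha QV_1$ is analytic near $(0,0)$. Uniqueness of the minimizers would give
$$D(x,f_2(x))<D(x,f_1(x))\quad\text{whenever }f_1(x)\ne f_2(x).\tag{4.11}$$
In particular, $\partial_aD$ is not identically zero near the origin. Write
$$\partial_aD=a^k\big(x^lu(x)+a\,w(x,a)\big),$$
with $u,w$ analytic and $u(0)\ne0$. For small $x>0$ and $0<a\le2e^{-1/x}$, this derivative has the sign of $u(0)$. Thus $D(x,f_2(x))-D(x,f_1(x))$ has the sign of $u(0)\sin(1/x)$, contrary to (4.11). ∎

## 5. Remarks on Pointwise Convergent Sequences

Theorem (5.6) of [4] gives pointwise convergence of the minimizers under Assumption (2.2a) and uniqueness, when $c$, $QV_n$ and $QV^*$ are finite and continuous in the action. For continuous policies on an interval, this conclusion is also all that can be said, if auxiliary states are allowed.

**Theorem (5.1).** *Let $\alpha\in(0,1)$, and let $f_n:[0,1]\to[0,1]$ be continuous functions converging pointwise to $f_\infty$. There is a model with the following properties.*

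a. *Its state space consists of $[0,1]$, where $A(x)=[0,1]$, and countably many isolated states with one action each.*

b. *It satisfies Assumption (2.2), except that $V^*$ and $QV^*$ may be discontinuous. Each $QV^*(x,\cdot)$ is finite and continuous.*

c. *$M_n(x)=\{f_n(x)\}$ for all $x\in[0,1]$ and $n\in\overline{\mathbb N}$.*

*Proof.* Define
$$H_n(x,a)=\sum_{k=1}^n2^{-k}\operatorname{diam}\{a,f_k(x),\dots,f_n(x)\}.$$
These functions are continuous, take values in $[0,1]$, and are $1$-Lipschitz in $a$. They increase to
$$H_\infty(x,a)=\sum_{k\ge1}2^{-k}\operatorname{diam}\{a,f_k(x),f_{k+1}(x),\dots\}.$$
Each summand is minimal in $a$ exactly on the closed convex hull of the values $f_i(x)$ occurring in it. For $H_n$, $n\in\overline{\mathbb N}$, the intersection of these hulls is $\{f_n(x)\}$. So $f_n(x)$ is the only minimizer of $H_n(x,\cdot)$.

Add isolated states $(m,k)$, $1\le k\le m$, and an absorbing state $\partial$. From $(m,k)$ the system moves to $(m,k-1)$ if $k>1$, and to $\partial$ if $k=1$. The cost is $(2/\alpha)^m$ at $(m,1)$, and zero at the other added states.

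At $(x,a)\in[0,1]^2$, the cost is $H_1(x,a)$. The system moves to $(m,m)$ with probability $2^{-m}(H_{m+1}-H_m)(x,a)$, and to $\partial$ with the remaining probability. This law is norm continuous.

The quantity $\alpha V_{n-1}(m,m)$ equals $2^m$ if $m<n$, and is zero otherwise. Hence, on $[0,1]^2$,
$$G_n=H_1+\sum_{m<n}(H_{m+1}-H_m)=H_n,\qquad n\in\overline{\mathbb N}.$$
All the assertions follow. ∎

**Remark (5.2).** Applied to a sequence that converges pointwise but not uniformly, Theorem (5.1) shows that the continuity hypotheses on $V^*$ and $QV^*$ cannot both be removed from Theorem (2.3).

For u.s.c. compact action sets, continuity of $V^*$ suffices, together with Assumption (2.2a) and uniqueness. This follows from the standard argument for increasing sequences of lower semicontinuous functions. Let $x_i\to x$, let $n_i\to\infty$ in $\overline{\mathbb N}$, and let $a_i\in M_{n_i}(x_i)$. Every subsequence has a further subsequence along which $a_i$ converges to some $a\in A(x)$. For finite $m$, the function $G_m$ is lower semicontinuous, so along that subsequence
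$$G_m(x,a)\le\liminf_iG_m(x_i,a_i)\le\liminf_iV_{n_i}(x_i)\le V^*(x).$$
Letting $m\to\infty$ gives $a=f^*(x)$, and therefore $a_i\to f^*(x)$. The case $n_i\equiv\infty$ shows that $f^*$ is continuous. The general case then gives uniform convergence on compact sets.
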